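# A Chain Is an Optimal Surrogate Graph for Laplacian Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laplacian smoothing over a dense graph $G$ can be made cheaper by moving to a sparse surrogate on the same vertices. Surrogates are usually designed to imitate $G$. We ask instead which surrogate best estimates the signals that are smooth over $G$, and how many edges it needs. Up to a universal constant, the answer is a chain. Every $G$ has one random weighted chain whose regularization path matches the worst-case bias and the variance of Laplacian smoothing over every other surrogate, sparse or dense, at every tuning parameter. Its risk is within a factor $O(\log n)$ of minimax, which is sharp, and it can improve on $G$ itself by a factor of order $n^{1/3}$. If only edges of $G$ may be used, a random forest still comes within $O(\log n)$ of minimax. However, on some graphs every reweighted subgraph loses a factor of order $\log\log n$ to the chain.

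## 1 INTRODUCTION

We study the choice of graph in Laplacian smoothing. Let $G=(V,E,w)$ be a connected graph on $n\ge2$ vertices with positive edge weights. Its Laplacian $L$ has eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_n$. For a vector or matrix $x$ with rows $x_i$, $i\in V$, write
$$\mathcal E(x)=\operatorname{tr}(x^TLx)=\sum_{(i,j)\in E}w_{ij}\|x_i-x_j\|^2 .$$
Unmarked norms are Euclidean or Frobenius, and $C,c>0$ denote universal constants.

We observe $y\sim N(\beta^*,\sigma^2I)$, where $\beta^*$ lies in the Sobolev ball $\{\beta:\mathcal E(\beta)\le R^2\}$. A *surrogate* is any weighted graph on $V$, possibly random, chosen independently of $y$. If its Laplacian is $\tilde L$, then minimizing $\|y-\beta\|^2+\lambda'\beta^T\tilde L\beta$ gives the estimate
$$\tilde S_{\lambda'}y,\qquad \tilde S_{\lambda'}=(I+\lambda'\tilde L)^{-1}.\tag{1}$$

### 1.1 Statistical Considerations

An *averaging smoother* is a matrix $K$, possibly random but independent of $y$, with nonnegative entries and unit row sums. Every matrix in (1) is one. So are heat kernels, nearest-neighbor rules and Nadaraya–Watson rules with nonnegative kernels. Define
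$$b(K)=\sup_{\mathcal E(\beta)>0}\frac{\mathbb E\|(I-K)\beta\|^2}{\mathcal E(\beta)},\qquad v(K)=\mathbb E\|K\|^2 .$$
The worst-case risk of $Ky$ over the Sobolev ball is exactly
$$\operatorname{Risk}(K)=\sup_{\mathcal E(\beta^*)\le R^2}\mathbb E\|Ky-\beta^*\|^2=R^2b(K)+\sigma^2v(K).$$
Smoothness is always measured over $G$, whichever graph is used for fitting. We write $\operatorname{Risk}^*$ for the minimax risk over all estimators.

We identify a partition of $V$ with the projection $P$ that averages within its blocks. The number of blocks is $|P|=\|P\|^2$.

### 1.2 Choosing the Surrogate

Sadhanala, Wang and Tibshirani [23] proposed fitting (1) over a sparsified surrogate. They showed that a spectral sparsifier gives a solution close to the one over $G$. Their proposal separates two roles of the graph: defining smoothness, and defining the estimator. Once these are separated, $G$ need not be the best graph for the second role. This leads to our question: *which surrogate has the smallest risk, and how sparse can it be?*

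As in [23], we want to build the surrogate once and reuse it across tuning parameters. It should therefore not depend on $R$ or $\sigma$.

### 1.3 Two Illustrative Examples

*Imitating $G$ can be costly.* Split $V$ into two equal halves. Give weight $1$ to pairs within a half and weight $\epsilon=n^{-1/3}$ to the other pairs. Then $\mu_2=\epsilon n$ and $\mu_3=\dots=\mu_n=(1+\epsilon)n/2$. Take $R^2=n$ and $\sigma=1$. Averaging within each half, which is a limit of smoothing over two disjoint chains, has risk at most $4$.

Now fix any $\tilde L$ with $L/2\preceq\tilde L\preceq2L$. If $\lambda'\epsilon n\ge1$, its second unit eigenvector has $\mathcal E\le4\epsilon n$ and squared bias at least $1/9$. Otherwise $\lambda'\tilde L\preceq(2/\epsilon)I$, so $v(\tilde S_{\lambda'})\ge n\epsilon^2/9$. In both cases the risk is at least $n^{1/3}/36$.

*No surrogate need be minimax.* On the hypercube with $n=2^d$ vertices, take $R^2=n^{3/5}$ and $\sigma=1$. Every averaging smoother then satisfies
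$$\operatorname{Risk}(K)\ge c\log n\cdot\operatorname{Risk}^*.\tag{2}$$
The reason is that a vertex of the cube can be approximated by an average of vertices only if most of the weight is nearby. Section A.5 gives the proof.

### 1.4 Summary of Results

- One random weighted chain is as good, up to a universal constant, as every averaging smoother at every signal-to-noise ratio (Theorem 1).
- Its risk is within $O(\log n)$ of minimax on every graph (Corollary 1). By (2), this is sharp.
- For a given signal-to-noise ratio, a random forest made of edges of $G$ attains the same minimax guarantee (Theorem 2).
- Theorem 1 is false for surrogates made of edges of $G$, however many are kept and however they are reweighted (Theorem 3).

## 2 CHAIN SURROGATES

### 2.1 Review: Sparsifiers, Chains and Forests

Every graph has a $(1+\epsilon)$ spectral approximation with $O(n/\epsilon^2)$ edges [6]. The stability theory of [23] was extended to ridge spectral sparsifiers by Calandriello et al. [8]. Both papers take the estimate over $G$ as their target. That estimate is known to be minimax over first-order Sobolev classes on grids and neighborhood graphs of dimension at most three, and within a logarithmic factor in dimension four [24, 11].

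Replacing a graph by a chain is an established device in online label prediction [12, 9]. Padilla et al. [21] use it for total variation denoising, obtaining a rate valid for all graphs. Our aim is a constant-factor comparison with the best smoother for each particular graph.

The closest statistical work is that of Pilavcı et al. [22], building on [5]. They average $y$ over the components of a random spanning forest, for which $\mathbb EP=S_\lambda=(I+\lambda L)^{-1}$. One such forest has $b\le\lambda$ and $v=\operatorname{tr}S_\lambda$. This can far exceed the variance $\operatorname{tr}S_\lambda^2$ of smoothing over $G$.

The closest geometric result is due to Kwok et al. [14, Lemma 3.1]. They approximate a given scalar function by a function with $O(k)$ steps, with error controlled by the $k$th eigenvalue. We borrow their idea of turning a failure to cluster into localized test functions. Other borrowed tools are credited in the proofs.

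### 2.2 Risk Bounds for Chains

**Theorem 1.** *For every $G$ there is a random weighted chain on $V$, with law depending only on $G$, that has the following property. For every averaging smoother $K$ there is a nonrandom $\lambda'\ge0$ at which Laplacian smoothing over the chain satisfies*
$$b(\tilde S_{\lambda'})\le C\,b(K),\qquad v(\tilde S_{\lambda'})\le C\,v(K).$$
*In particular, for all $R,\sigma>0$,*
$$\inf_{\lambda'}\operatorname{Risk}(\tilde S_{\lambda'})\le C\inf_K\operatorname{Risk}(K).$$

Proofs are collected in the supplement that follows the references.

**Remark 1.** The competitors include smoothing over $G$ and over the spectral, uniform and $k$-neighbors sparsifiers of [23]. They also include dense surrogates optimized for a particular $R$ and $\sigma$. The chain has $n-1$ edges, the fewest possible for a connected surrogate. These need not be edges of $G$.

**Remark 2.** Spectral similarity cannot explain the theorem. Suppose that a chain is spectrally within a factor $\kappa$ of the unweighted complete graph, with $n$ even. Its middle edge must have weight at least $n^2/(4\kappa)$, while its weighted degrees are at most $\kappa n$. Hence $\kappa\ge\sqrt n/2$.

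**Remark 3.** The comparison concerns worst-case risk over Sobolev balls, with the expectation taken over both noise and chain. It does not say that the two estimates are close, or that their risks are comparable at each individual signal.

**Remark 4.** The main obstacle is cancellation. A smoother may have little bias because it averages distant values on opposite sides of the truth, whereas a block must contain values that are actually close. We test the smoother on a nonlinear function of the signal, for which such cancellation is impossible. This is where nonnegativity is used.

Comparing with the heat kernel gives an explicit bound.

**Corollary 1.** *For all $R,\sigma>0$, let $U=\inf_{t>0}\{R^2t+\sigma^2\operatorname{tr}e^{-tL}\}$. The chain of Theorem 1 satisfies*
$$\inf_{\lambda'}\operatorname{Risk}(\tilde S_{\lambda'})\le CU,\qquad\text{and}\qquad U\le C\log n\cdot\operatorname{Risk}^*.$$

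**Remark 5.** Suppose that $\mu_j\ge\kappa(j/n)^{2/d}$ for $j\ge2$. Comparison with an integral gives $\operatorname{tr}e^{-tL}\le1+n\Gamma(d/2+1)(\kappa t)^{-d/2}$. The chain therefore has risk
$$O_{d,\kappa}\big(\sigma^2+(n\sigma^2)^{2/(d+2)}R^{2d/(d+2)}\big).$$
This is the usual minimax rate for $d$-dimensional grids [24]. It holds here for every $d$, under a condition on eigenvalues alone.

### 2.3 Computational Analysis

Given the chain, (1) is a tridiagonal system and takes $O(n)$ arithmetic operations. The chain encodes $J=O(\log(2\mu_n/\mu_2))$ nested partitions. At the positive tuning parameters used in the proof, smoothing essentially averages over one of them, so one may also store the partitions and average directly.

The construction takes $O(nJ\log(nJ))$ rounds. Each involves matrix functions and $k$-means problems. Section A.4 explains why a constant-factor $k$-means algorithm suffices, which makes the cost polynomial in $n$ and $J$ in real arithmetic. This is still much more expensive than one solve over $G$, and we do not claim a practical speedup.

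## 3 SUBGRAPH SURROGATES

### 3.1 Forests Made of Original Edges

All three sparsifiers in [23] select and reweight edges of $G$. The bounds of Corollary 1 survive this restriction if the surrogate may depend on $R/\sigma$.

**Theorem 2.** *For every $G$ and $t>0$ there are a random spanning forest of $G$ and a nonrandom $\lambda'$ such that smoothing over the forest satisfies*
$$b(\tilde S_{\lambda'})\le Ct,\qquad v(\tilde S_{\lambda'})\le C\operatorname{tr}e^{-tL}.$$
*Thus, for each $R,\sigma>0$, some such forest has risk at most $C\log n\cdot\operatorname{Risk}^*$.*

**Remark 6.** We have $\operatorname{tr}e^{-2\lambda L}\le\operatorname{tr}S_\lambda^2\le\operatorname{tr}S_\lambda$. At $t=2\lambda$, the theorem keeps the bias bound $O(\lambda)$ of the forests in [22]. The contribution of an eigenvalue $\mu$ to the variance bound falls from $(1+\lambda\mu)^{-1}$ to $Ce^{-2\lambda\mu}$.

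### 3.2 A Limit on Edge Sampling

**Theorem 3.** *There is a sequence of connected, unweighted, 3-regular graphs with $n\to\infty$, and of radii $R$, such that the following hold with $\sigma=1$.*

*(a) The chain of Theorem 1 has risk at most $CR^2$ at some $\lambda'$.*

*(b) Smoothing over any random reweighted subgraph of $G$, at any $\lambda'$, has risk at least $cR^2\log\log n$.*

**Remark 7.** In these graphs, smooth signals take similar values at certain far-apart vertices. A surrogate can join those vertices directly. A subgraph must connect them by long paths, and there are too few vertices to carry all the paths.

## 4 EXTENSIONS

### 4.1 Unknown Smoothness

Let $P_0,\dots,P_J$ be the nested partitions behind the chain. The proof of Theorem 1 shows that each averaging smoother $K$ has an index $a$ with $b(P_a)\le Cb(K)$ and $|P_a|\le Cv(K)$.

Choose $\hat a$ to minimize Mallows' criterion $\|y-P_ay\|^2+2\sigma^2|P_a|$. For fixed nested nonzero projections, this rule has risk at most $C\min_a\{\|(I-P_a)\beta^*\|^2+\sigma^2|P_a|\}$ [7]. Applying this conditionally on the chain gives, for every $\beta^*$,
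$$\mathbb E\|P_{\hat a}y-\beta^*\|^2\le C\inf_K\{b(K)\mathcal E(\beta^*)+\sigma^2v(K)\}.$$
So $R$ need not be known.

### 4.2 Binary Data

Let the $y_i$ be independent Bernoulli variables with means $p_i^*=1/(1+e^{-\beta_i^*})$. Then $P_ay$ is the maximum likelihood estimate among probability vectors that are constant on blocks. Since $\mathcal E(p^*)\le\mathcal E(\beta^*)/16$ and $\operatorname{Var}(y_i)\le1/4$, the index $a$ matched to $K$ satisfies
$$\mathbb E\|P_ay-p^*\|^2\le C\{b(K)\mathcal E(\beta^*)+v(K)\}.$$

## 5 DISCUSSION

For worst-case estimation over a graph Sobolev ball, surrogates with more than $n-1$ edges gain at most a constant factor, provided that randomization and new edges are allowed. Three questions remain open here. The worst-case price of using only original edges lies between $\log\log n$ and $\log n$, and we have not determined it. We do not know whether the chain can be deterministic. We also do not know whether it can be built in nearly linear time.

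## A SUPPLEMENT: PROOFS

An *embedding* is a real matrix $x$ with rows indexed by $V$ and any number of columns. We first find a good partition for a given embedding. We then use duality to remove the dependence on the embedding. Throughout, $K_i$ is the $i$th row of $K$, and $K(i,B)=\sum_{j\in B}K_{ij}$. By Cauchy–Schwarz,
$$K(i,B)\le\sqrt{|B|}\,\|K_i\|.\tag{3}$$
Taking $B=V$ shows that $v(K)\ge1$.

### A.1 Greedy Clustering

The following procedure is in the spirit of the greedy facility location algorithm of [18]. We use it with $H$ complete for Theorem 1, and with $H=G$ for Theorem 2.

**Lemma 1.** *Let $H$ be a graph on $V$ and $x$ an embedding. There are a partition $P$ into $H$-connected blocks and functions $\psi_r:V\to[0,r]$, indexed by finitely many scales $r>0$, with the following properties. Write $\psi(i)=(\psi_r(i))_r$.*

*(a) Each $\psi(i)$ has at most two nonzero entries, and $\|\psi(i)-\psi(j)\|\le4\|x_i-x_j\|$ on edges of $H$.*

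*(b) If $B\subseteq\{\psi_r>0\}$ is $H$-connected and some $i\in B$ has $\max_{j\in B}\|x_j-x_i\|\le r$, then $|B|<r^{-2}$.*

*(c) Each $i$ has a scale $r_i$ with $\psi_{r_i}(i)\ge r_i/4$, and*
$$\|(I-P)x\|^2+|P|\le20\sum_ir_i^2 .$$

*Proof.* Give each edge $(i,j)$ of $H$ length $\|x_i-x_j\|$, and let $D$ be the resulting shortest-path distance, with $D(i,\emptyset)=\infty$. Choose an integer $q$ with $4^q>n$. Start with every vertex uncovered, and perform two steps for each $r=2^{-q},\dots,1/2,1$ in turn.

1. While the uncovered vertices contain an $H$-connected set of size at least $r^{-2}$, lying within Euclidean distance $r$ of one of its members, make that set a new block. Call that member its center. Let $Z_r$ be the set of all vertices covered when this step ends.
2. If $Z_r\ne\emptyset$, fix a shortest-path forest rooted in $Z_r$. Add each uncovered $i$ with $D(i,Z_r)\le r$ to the block of its root.

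Blocks remain connected. Nothing is covered at the first scale, and everything is covered by the last.

Let $s_i$ be the scale at which $i$ is covered. We claim that $x_i$ is within $2s_i$ of its center. Indeed, by induction every vertex of $Z_r$ is within $r$ of its center, and step 2 adds at most $r$. Also, a block opened at scale $r$ contains at least $r^{-2}$ vertices with $s_i=r$. Since block means minimize squared error,
$$\|(I-P)x\|^2+|P|\le5\sum_is_i^2.\tag{4}$$

Define
$$\phi_r=\min\{D(\cdot,Z_r),r\},\qquad\phi_2=0,\qquad\psi_r=(\phi_r-\phi_{2r})_+ .$$
We have $\phi_r(i)=r$ for $r<s_i$ and $\phi_r(i)=0$ for $r>s_i$. Hence $\psi_r(i)=0$ unless $r\in\{s_i/2,s_i\}$. Each $\psi_r$ is 2-Lipschitz for $D$, and at most four scales contribute to $\psi(i)-\psi(j)$. This proves (a).

The set $\{\psi_r>0\}$ avoids $Z_r$, so (b) follows from the stopping rule in step 1.

Finally,
$$\psi_{s_i/2}(i)+\psi_{s_i}(i)=(s_i/2-\phi_{s_i}(i))_++\phi_{s_i}(i)\ge s_i/2 .$$
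Choose $r_i\in\{s_i/2,s_i\}$ with $\psi_{r_i}(i)\ge s_i/4\ge r_i/4$. As $s_i\le2r_i$, (4) gives (c). ∎

### A.2 From a Smoother to a Partition

**Lemma 2.** *Let $C_1=56000$. For every averaging smoother $K$ and embedding $x$, some partition $P$ satisfies*
$$|P|\le C_1v(K),\qquad\|(I-P)x\|^2\le C_1b(K)\mathcal E(x).$$

*Proof.* If $\mathcal E(x)=0$, use one block. If $b(K)=0$, then $K=I$ almost surely, and we use singletons. Otherwise rescale $x$ so that $28\,b(K)\mathcal E(x)=v(K)$, and apply Lemma 1 with $H$ complete.

The Gaussian kernel is positive semidefinite, so there are unit vectors $\gamma_r(i)\in\mathbb R^n$ with
$$\langle\gamma_r(i),\gamma_r(j)\rangle=\exp(-3\|x_i-x_j\|^2/r^2).$$
They satisfy $\|\gamma_r(i)-\gamma_r(j)\|^2\le6\|x_i-x_j\|^2/r^2$. Define a nonrandom embedding by $u_i=(\psi_r(i)\gamma_r(i))_r$. By Lemma 1(a),
$$\begin{aligned}\|u_i-u_j\|^2&=\|\psi(i)-\psi(j)\|^2+\sum_r\psi_r(i)\psi_r(j)\|\gamma_r(i)-\gamma_r(j)\|^2\\&\le(16+12)\|x_i-x_j\|^2 .\end{aligned}$$
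Applying the definition of $b(K)$ to each column of $u$ gives
$$\mathbb E\|u-Ku\|^2\le28\,b(K)\mathcal E(x)=v(K).\tag{5}$$

Fix $i$, put $r=r_i$, and let $B=\{j:\psi_r(j)>0,\ \|x_j-x_i\|\le r\}$. This set contains $i$, so $|B|<r^{-2}$ by Lemma 1(b). Take the inner product of $\gamma_r(i)$ with the scale-$r$ component of $u_i-(Ku)_i$. Using (3) and $e^{-3}<1/20$, we obtain
$$\begin{aligned}\|u_i-(Ku)_i\|&\ge\psi_r(i)-\sum_jK_{ij}\psi_r(j)e^{-3\|x_i-x_j\|^2/r^2}\\&\ge r/4-rK(i,B)-re^{-3}\\&\ge r/5-\|K_i\|.\end{aligned}$$
Thus $r_i^2\le50(\|u_i-(Ku)_i\|^2+\|K_i\|^2)$. Sum over $i$, take expectations and use (5) to get $\sum_ir_i^2\le100\,v(K)$. Lemma 1(c) now gives
$$\|(I-P)x\|^2+|P|\le2000\,v(K)=C_1b(K)\mathcal E(x).\qquad∎$$

### A.3 Nested Partitions for All Signals

Obtaining a random tree by duality goes back to [1]. We use the matrix multiplicative weights method [3] in the following form.

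**Lemma 3.** *Let $\mathcal M$ be a set of positive semidefinite $N\times N$ matrices, $N\ge2$. Suppose that each $Y\succeq0$ has some $M\in\mathcal M$ with $\operatorname{tr}(YM)\le\operatorname{tr}Y$. Then some list of $T=\lceil N\log N\rceil$ members of $\mathcal M$ has average $\preceq6I$.*

*Proof.* Start from $A_0=0$. Given $A_s$, put $W_s=e^{A_s}/\operatorname{tr}e^{A_s}$ and apply the hypothesis to $W_s+I/N$. This gives $M_s$ with $\operatorname{tr}(W_sM_s)\le2$ and $M_s\preceq2NI$. Set $A_{s+1}=A_s+M_s/(2N)$.

Since $e^{M_s/(2N)}\preceq I+M_s/N$, the Golden–Thompson inequality yields $\operatorname{tr}e^{A_{s+1}}\le(1+2/N)\operatorname{tr}e^{A_s}$. Therefore $A_T\preceq(\log N+2T/N)I$, and the average $2NA_T/T$ is at most $6I$. ∎

Set $t_a=32^a/(4\mu_n)$, and let $J\ge1$ be the first index with $t_J\ge1/\mu_2$. Let $k_a$ be the least $k$ such that every embedding $x$ has a partition $P$ with
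$$|P|\le k,\qquad\|(I-P)x\|^2\le t_a\mathcal E(x).$$
Singletons show that $k_a\le n$, and the Poincaré inequality gives $k_J=1$.

**Lemma 4.** *There is a random sequence of successively coarser partitions $I=P_0,P_1,\dots,P_J$ such that, for $1\le a\le J$,*
$$|P_a|\le k_a\ \text{ always},\qquad\mathbb E(I-P_a)\preceq48t_aL .$$

*Proof.* First fix embeddings $x^1,\dots,x^J$. We merge blocks by nearest centers, as in hierarchical clustering [15]. To handle a different embedding at each level, concatenate columns:
$$X^J=x^J,\qquad X^a=(x^a,4X^{a+1}).$$
Choose $Q_a$ with at most $k_a$ blocks so that $q_a=\|(I-Q_a)X^a\|$ satisfies $q_a^2\le t_a\mathcal E(X^a)$.

Given $P_{a-1}$, compute all block means using $X^a$. Assign each block of $P_{a-1}$ to the block mean of $Q_a$ nearest to its own mean. Merge blocks with the same assignment to form $P_a$. Then $|P_a|\le k_a$.

Let $Z$ be the embedding whose $i$th row is the mean assigned to $i$. It is constant on blocks of $P_a$. By the choice of nearest means,
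$$\|P_{a-1}X^a-Z\|\le\|P_{a-1}X^a-Q_aX^a\|\le\|(I-P_{a-1})X^a\|+q_a .$$
With $e_a=\|(I-P_a)X^a\|$ and $e_0=0$, it follows that
$$e_a\le\|X^a-Z\|\le2\|(I-P_{a-1})X^a\|+q_a\le e_{a-1}/2+q_a .$$
Taking Euclidean norms over $a$ gives $\sum_ae_a^2\le4\sum_aq_a^2$. Consequently
$$\sum_a\|(I-P_a)x^a\|^2\le4\sum_at_a\sum_{a'\ge a}16^{a'-a}\mathcal E(x^{a'})\le8\sum_at_a\mathcal E(x^a).\tag{6}$$

Let $L^{+/2}$ be the square root of the pseudoinverse of $L$. To each nested sequence with $|P_a|\le k_a$, associate the block-diagonal matrix
$$M=\bigoplus_{a=1}^J\frac{L^{+/2}(I-P_a)L^{+/2}}{8t_a}.$$
Given $Y\succeq0$ with diagonal blocks $Y_a$, take $x^a=L^{+/2}Y_a^{1/2}/\sqrt{8t_a}$. The left side of (6) is then $\operatorname{tr}(YM)$, and the right side is at most $\operatorname{tr}Y$. So Lemma 3 applies. Draw a sequence uniformly from the resulting list. Since $I-P_a$ annihilates constants, $\mathbb EM\preceq6I$ gives the claim. ∎

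### A.4 Proof of Theorem 1

Draw the partitions of Lemma 4, and order $V$ so that every block of every partition is an interval. Join consecutive vertices. If two consecutive vertices first share a block in $P_a$, call their edge a level-$a$ edge and give it weight $\eta^{2a}$. Here $\eta\in(0,1)$ is a fixed number so small that $\delta=(n^2+4)\eta$ satisfies $\delta^2\le\min\{1/n,\mu_2t_0\}$.

For $1\le a\le J$, put $\lambda_a'=\eta^{-2a-1}$. Write $\lambda_a'\tilde L=L'+L''$, where $L'$ contains the edges of level at most $a$.

The components of $L'$ are the blocks of $P_a$, and its weights are at least $1/\eta$. Its nonzero eigenvalues are therefore at least $1/(\eta n^2)$. The weights of $L''$ are at most $\eta$, so $\|L''\|_{\rm op}\le4\eta$. The resolvent identity gives
$$\|\tilde S_{\lambda'_a}-P_a\|_{\rm op}\le\|L''\|_{\rm op}+\|(I+L')^{-1}-P_a\|_{\rm op}\le\delta .$$
Both $\tilde S_{\lambda'_a}$ and $P_a$ fix constants, so $\|(\tilde S_{\lambda'_a}-P_a)\beta\|^2\le\delta^2\mathcal E(\beta)/\mu_2\le t_0\mathcal E(\beta)$. Hence
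$$b(\tilde S_{\lambda'_a})\le2(48t_a+t_0)\le98t_a,\qquad v(\tilde S_{\lambda'_a})\le2(k_a+n\delta^2)\le4k_a.\tag{7}$$

Now let $K$ be an averaging smoother. Suppose first that $b(K)\le t_0$. Then $\mathbb E\|I-K\|^2\le t_0\operatorname{tr}L\le n/4$, so $v(K)\ge n/4$ by the triangle inequality. The choice $\lambda'=0$ gives $P_0=I$, with $b=0$ and $v=n\le4v(K)$.

Otherwise let $a\le J$ be the first index with $t_a\ge C_1b(K)$, or put $a=J$ if there is none. Then $a\ge1$ and $t_a\le32C_1b(K)$. Also $k_a\le C_1v(K)$: this follows from Lemma 2 in the first case, and from $k_J=1$ in the second. Now (7) proves the theorem. ∎

*Computation.* The numbers $k_a$ need not be known. To find $Q_a$, run a polynomial-time $\alpha$-approximation algorithm for $k$-means, with $\alpha$ a universal constant [13], for $k=1,2,\dots$. Stop when the cost is at most $\alpha t_a\mathcal E(X^a)$, which happens by $k=k_a$. The only change in Lemma 4 is that $48$ becomes $48\alpha$.

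### A.5 Proofs of Corollary 1 and (2)

*Corollary 1.* The matrix $K=e^{-tL}$ is an averaging smoother. It has $v(K)\le\operatorname{tr}e^{-tL}$, and $b(K)\le t$ because $(1-e^{-z})^2\le z$ for $z\ge0$. Theorem 1 gives the first bound.

Let $k$ be the largest index with $k\sigma^2\mu_k\le R^2$. Give the first $k$ eigenvectors independent uniform coefficients $\pm\sigma$. This prior is supported in the Sobolev ball, and its Bayes risk is a universal multiple of $k\sigma^2$. Thus $\operatorname{Risk}^*\ge ck\sigma^2$.

If $k=n$, letting $t\to0$ gives $U\le n\sigma^2$. Otherwise take $t=\log n/\mu_{k+1}$. Then $\operatorname{tr}e^{-tL}\le k+1$, and $R^2t\le(k+1)\sigma^2\log n$ by maximality of $k$. ∎

*Inequality (2).* Let $h$ be the binary entropy function. For $\alpha\le1/2$, a Hamming ball of radius $\alpha d$ has at most $n^{h(\alpha)}$ points. We use $h(1/10)<1/2$ and $h(1/20)<3/10$.

Walsh functions of degree $j$ have eigenvalue $2j$. Projecting onto degrees at most $d/10$ gives $\operatorname{Risk}^*\le n^{1/2}+5R^2/d\le CR^2/d$.

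It remains to show that $\operatorname{Risk}(K)\ge R^2/1600$, and we may assume $b(K)\le1/1600$. Let $x_i\in\{0,1\}^d$ be the coordinates of $i$, so $\mathcal E(x)=nd/2$. For fixed $i$, the differences $x_i-x_j$ never have opposite signs in the same coordinate. Hence
$$\sum_jK_{ij}\|x_i-x_j\|_1=\|x_i-(Kx)_i\|_1\le\sqrt d\,\|x_i-(Kx)_i\|.$$
The mean of this quantity over $K$ and a uniform vertex $i$ is at most $d\sqrt{b(K)}\le d/40$. If $B_i$ is the ball of radius $d/20$ around $i$, Markov's inequality gives $\mathbb EK(i,B_i)\ge1/2$. By (3) and Jensen's inequality, $v(K)\ge n^{7/10}/4\ge R^2/4$. ∎

### A.6 Proof of Theorem 2

Let $(\xi_s)$ be the continuous-time random walk with generator $-L$. For an embedding $z$, put
$$m_i=\mathbb E\Big[\sup_{s\le t}\|z_{\xi_s}-z_i\|^2\ \Big|\ \xi_0=i\Big].$$
We first derive the bound
$$\sum_im_i\le13\,t\,\mathcal E(z)\tag{8}$$
by the forward-backward martingale argument of [16, 19].

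Start the walk from the uniform distribution, under which it is reversible. The process
$$M_s=z_{\xi_s}-z_{\xi_0}+\int_0^s(Lz)_{\xi_{s'}}\,ds'$$
is a martingale with $\mathbb E\|M_t\|^2=2t\mathcal E(z)/n$. Let $\hat M$ be the same process for the walk reversed from time $t$. Away from jump times,
$$2(z_{\xi_s}-z_{\xi_0})=M_s+\hat M_{t-s}-\hat M_t .$$
By Doob's inequality, the supremum of the norm of the right side has $L^2$ norm at most $5\sqrt{2t\mathcal E(z)/n}$. This proves (8).

Now fix an embedding $x$, apply Lemma 1 with $H=G$, and take $z=(x,\psi)$. Then $\mathcal E(z)\le17\mathcal E(x)$. Put $K=e^{-tL}$.

Fix $i$ and $r=r_i$. Let $B$ be the component of $i$ in the subgraph of $G$ induced by $\{j:\|z_j-z_i\|<r/4\}$. Since $\psi_r(i)\ge r/4$, the function $\psi_r$ is positive on $B$. So $|B|<r^{-2}$ by Lemma 1(b).

A walk from $i$ either reaches $z$-distance at least $r/4$ by time $t$, or ends in $B$. Markov's inequality and (3) give
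$$1\le16m_i/r^2+\|K_i\|/r .$$
Since $r\|K_i\|\le(r^2+\|K_i\|^2)/2$, this implies $r_i^2\le32m_i+\|K_i\|^2$. By (8) and Lemma 1(c),
$$\|(I-P)x\|^2+|P|\le C_2\{t\mathcal E(x)+\operatorname{tr}e^{-tL}\}$$
for a universal $C_2$.

Rescale a nonconstant $x$ to make the two terms on the right equal. It follows that every embedding has a partition into $G$-connected blocks with
$$|P|\le2C_2\operatorname{tr}e^{-tL},\qquad\|(I-P)x\|^2\le2C_2t\mathcal E(x).$$
Apply Lemma 3 to the matrices $L^{+/2}(I-P)L^{+/2}/(2C_2t)$, over connected partitions obeying this size bound. Its hypothesis follows by taking $x=L^{+/2}Y^{1/2}$. We obtain a random such partition with $\mathbb E(I-P)\preceq12C_2tL$.

Choose a spanning tree of each block. As $\lambda'\to\infty$, smoothing over this forest converges to $P$, uniformly over the finitely many outcomes. All these smoothers fix constants, so $b$ and $v$ converge too. A large fixed $\lambda'$ gives the stated bounds. The last assertion follows from the bound on $U$ in Corollary 1. ∎

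### A.7 Proof of Theorem 3

*The graph.* We combine mod-2 covers of graphs with large girth, as in [4], with a local lemma labeling, as in [20]. Let $g$ be a large integer. By [10], there is a 3-regular graph $\Gamma$ with girth greater than $2g$ and at most $2^{Cg}$ vertices. Put $N=2^{25}g$.

We claim that the edges of $\Gamma$ can be labeled from $\{1,\dots,N\}$ so that, on every path of length $\ell\le2g$, at least $\ell/2$ labels occur exactly once. Choose labels independently and uniformly. If a path fails, at least $\ell/4$ of its edges repeat an earlier label. This has probability at most $2^\ell(2g/N)^{\ell/4}=32^{-\ell}$.

The local lemma [2, Lemma 5.1.1] says that events $A$ can all be avoided if there are weights $p_A\in[0,1)$ with $\mathbb P(A)\le p_A\prod_{A'\sim A}(1-p_{A'})$, the product being over neighbors in a dependency graph. Give the failure of a path of length $\ell$ weight $16^{-\ell}$. An edge lies on at most $\ell2^{\ell-1}$ paths of length $\ell$, so the weights of all paths through it sum to less than $1/2$. For a path of length $\ell$, the product is therefore at least $2^{-\ell}$. This proves the claim.

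Form a cover of $\Gamma$ on $V(\Gamma)\times\{0,1\}^N$, in which traversing an edge flips the bit named by its label. Let $G_0$ be a connected component.

By [17], every 3-regular graph has a two-fold cover whose adjacency eigenvalues, on functions summing to zero over each fiber, are at most $2\sqrt2$. Apply this $g$ times, starting from $G_0$, and call the result $G$. Then $2^g\le n\le2^{Cg}$.

Let $P$ average over the fibers of $G\to G_0$. It commutes with $L$, and on its kernel all eigenvalues of $L$ are at least $3-2\sqrt2>1/6$. So $G$ is connected, $b(P)\le6$ and $v(P)=n2^{-g}$. Set $R^2=n2^{-g}$. Then $\operatorname{Risk}(P)\le7R^2$, and Theorem 1 gives (a).

Let $x_i\in\{0,1\}^N$ be the bit string inherited by vertex $i$, and let $\operatorname{dist}$ denote graph distance in $G$. Adjacent vertices have $\|x_i-x_j\|=1$. A shortest path of length at most $2g$ projects to a path in $\Gamma$, by the girth condition. Hence
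$$\operatorname{dist}(i,j)\le2g\quad\Longrightarrow\quad\operatorname{dist}(i,j)\le2\|x_i-x_j\|^2.\tag{9}$$
We also use that a ball of radius $s$ in $G$ has at most $3\cdot2^s$ vertices.

*A good smoother must reach far.* Put $q=(\log_2g)/10$. Let $K=(I+\tilde L)^{-1}$, where $\tilde L$ is the Laplacian of a random reweighted subgraph, with $\lambda'$ absorbed into its weights. Suppose that $\operatorname{Risk}(K)\le10^{-3}qR^2$. Then
$$b(K)\le10^{-3}q,\qquad v(K)\le qn2^{-g}.$$
Define
$$A_i=\{j:\|x_i-x_j\|^2\le q\},\qquad F_i=\{j\in A_i:\operatorname{dist}(i,j)>2g\}.$$

Choose unit vectors $u_i$ with $\langle u_i,u_j\rangle=\exp(-\|x_i-x_j\|^2/q)$. Then $\mathcal E(u)\le3n/q$, and
$$\|u_i-(Ku)_i\|\ge\sum_jK_{ij}(1-\langle u_i,u_j\rangle)\ge\tfrac12K(i,V\setminus A_i).$$
By (9), $|A_i\setminus F_i|\le3\cdot4^q$. Averaging over $K$ and a uniform $i$, and using (3) for the second bound, we get
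$$\mathbb E\big[K(i,V\setminus A_i)^2\big]\le0.012,\qquad\mathbb E\big[K(i,A_i\setminus F_i)^2\big]\le3q4^q2^{-g}.$$

Call $i$ *good* if $K(i,F_i)\ge2/3$. If $i$ is not good, one of these two masses exceeds $1/6$. This has probability at most $36(0.012+3q4^q2^{-g})$, which is below $1/2$ for large $g$. Fix a realization of $K$ with at least $n/2$ good vertices.

*There is no room for the connecting paths.* For a good vertex $i$, let $f=K1_{F_i}$, so that $f+\tilde Lf=1_{F_i}$. Let $W_i$ be the component of $i$ in the subgraph of $G$ induced by $\{f\ge2/3\}$.

Let $j$ maximize $f$ over $W_i$. No neighbor of $j$ in $G$ has a larger value. Since $\tilde L$ uses only edges of $G$, we have $(\tilde Lf)_j\ge0$, and so $j\in F_i$. Thus $W_i$ contains a path from $i$ to a vertex at distance greater than $2g$. In particular it contains a vertex at each distance $1,\dots,g$ from $i$. There are therefore at least $ng/2$ pairs $(i,j)$ with
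$$i\text{ good},\qquad j\in W_i,\qquad\operatorname{dist}(i,j)\le g .$$

Suppose that $(i,j)$ and $(i',j)$ are two such pairs. Both $K(j,A_i)$ and $K(j,A_{i'})$ are at least $2/3$, so $A_i$ and $A_{i'}$ intersect. Hence $\|x_i-x_{i'}\|^2\le4q$. As $\operatorname{dist}(i,i')\le2g$, (9) gives $\operatorname{dist}(i,i')\le8q$. Each $j$ thus belongs to at most $3\cdot2^{8q}=3g^{4/5}$ pairs.

The two counts give $g/2\le3g^{4/5}$, which is false for large $g$. We conclude that $\operatorname{Risk}(K)>10^{-4}R^2\log_2g$. Since $n\le2^{Cg}$, this proves (b). ∎
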